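# On the Convergence of Subsampled Newton-CG with Sampled Gradients and a Sampled Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Byrd, Chin, Neveitt and Nocedal proved that their subsampled Newton-CG method converges when the function and gradient are computed from all of the data. We remove this restriction without altering the iteration. The gradient and the Armijo test use a fresh batch, drawn with replacement, on which the Hessian sample may depend. We assume convex loss terms with bounded Hessians, a uniformly convex objective and uniformly positive definite sampled Hessians, with condition number $\kappa$. Let $j$ and $\sigma$ be the CG limit and tolerance, and let $d$ be a trace bound on the losses that need not exceed the dimension. Up to logarithms, a batch of size $\kappa(\min\{\kappa,j/\sigma^2\}+d)$ gives linear convergence in expectation to a noise level. This level vanishes if the terms share a minimizer or the batch size tends to infinity. If the Hessian sample is a uniformly random part of the batch and $j$ is fixed, a batch size polynomial in $\kappa$ suffices in every dimension. Two examples show that the first bound is optimal up to logarithms, for arbitrary Hessian samples, when $j\ge2$ is fixed, $d\ge2$, and the tolerance and Armijo constant are small.

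## 1 Introduction

Newton-CG methods become affordable on large training sets when Hessian-vector products are computed from a small part of the data. We study their convergence when the function and gradient are sampled as well. The problem is

$$\min_{w\in\mathbb R^n}J(w)=\frac1m\sum_{i=1}^m\ell_i(w),\tag{1.1}$$

and for a list $\mathcal X$ of indices from $\mathcal D=\{1,\dots,m\}$ we write

$$J_{\mathcal X}(w)=\frac1{|\mathcal X|}\sum_{i\in\mathcal X}\ell_i(w).\tag{1.2}$$

Algorithm S-Newton of Byrd, Chin, Neveitt and Nocedal [4] uses a batch $\mathcal X_k$ for the gradient and line search, and a smaller sample $\mathcal S_k$ for the Hessian. Their main result [4, Theorem 2.1] states that $\nabla J(w_k)\to0$ if $J$ is uniformly convex, the sampled Hessians are uniformly positive definite, and $\mathcal X_k=\mathcal D$. They left the case $\mathcal X_k\ne\mathcal D$ for later study.

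That case presents two difficulties. The direction is a nonlinear function of a noisy gradient and of a correlated matrix, so unbiasedness of the gradient does not give descent in expectation. In addition, the line search tests the step on the data that produced it, and may therefore overfit.

We extend the theorem to random batches, assuming also that the terms are convex and have globally bounded Hessians. Put $\Theta=\min\{\kappa,j/\sigma^2\}$, with the parameters defined in Section 2.

- For every rule of choosing $\mathcal S_k$, a batch of size $\kappa(\Theta+d)$, up to logarithms, gives linear convergence in expectation to a noise level. Moreover, $\nabla J(w_k)\to0$ almost surely if the terms share a minimizer or $|\mathcal X_k|/\ln k\to\infty$.
- If $\mathcal S_k$ is a uniformly random part of $\mathcal X_k$, a batch of size $C\kappa^9$ gives the same linear rate, with a different noise level. The constant $C$ depends only on the CG limit and the Armijo constant.
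- For $j\ge2$ and small enough tolerance, the method can diverge in two variables with batches of size proportional to $\kappa\min\{\kappa,\sigma^{-2}\}$, even with exact Hessians and a common minimizer. If the Armijo constant is also small, the term $\kappa d$ is needed as well for arbitrary $\mathcal S_k$.

Growing batches were studied in [5], and asymptotic results for descent methods on sample averages go back at least to [17]. The closest result to ours is that of Bollapragada, Byrd and Nocedal [3, Theorem 2.1]. It gives linear convergence for independent gradient and Hessian samples, exact solves, geometric batch growth, and a fixed steplength computed from the problem constants. The globally convergent method of Roosta-Khorasani and Mahoney [16] tests steps on the full objective. Bellavia, Krejić and Krklec Jerinkić [1] use a nonmonotone sampled line search and require summable errors. The methods in [2, 14] impose accuracy conditions on the estimates and control the steplength differently.

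For terms with a common minimizer, fixed batches have been analyzed for the stochastic gradient method with an Armijo search [19], for regularized Newton steps with independent samples and prescribed steplengths [13], and for general directions under conditions on their covariance with the gradient [12]. We know of no earlier batch size threshold for the iteration of [4] with dependent samples.

Section 2 states the method and proves the first result. Section 3 removes the dependence on the dimension, Section 4 presents the two examples, and Section 5 lists the remaining gaps.

**Notation.** Norms are Euclidean or spectral. We write $w^*$ for the minimizer of $J$ and $F_k=J(w_k)-J(w^*)$.

## 2 The Fully Sampled Newton Method

The following is the iteration of [4], with $j$ in place of $\max_{cg}$.

**Algorithm S-Newton.** Fix $w_0$, constants $\eta,\sigma\in(0,1)$ and an integer $j\ge1$. For $k=0,1,\dots$:

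1. Draw $\mathcal X_k$, choose $\mathcal S_k$, and set $\hat g_k=\nabla J_{\mathcal X_k}(w_k)$ and $B_k=\nabla^2J_{\mathcal S_k}(w_k)$.
2. Run CG from zero on $B_kp=-\hat g_k$ until it has taken $j$ steps or the residual norm is at most $\sigma\|\hat g_k\|$. Call the result $p_k$.
3. Set $w_{k+1}=w_k+\alpha_kp_k$, where $\alpha_k$ is the first of $1,\frac12,\frac14,\dots$ satisfying
$$J_{\mathcal X_k}(w_k+\alpha_kp_k)\le J_{\mathcal X_k}(w_k)+\eta\alpha_k\hat g_k^Tp_k.\tag{2.1}$$

The batch $\mathcal X_k$ consists of $b_k$ uniform draws from $\mathcal D$, independent of each other and of the past. The sizes $b_k$ are deterministic. We allow $b_k=\infty$, meaning $\mathcal X_k=\mathcal D$, and then read $1/b_k$ and $(\ln b_k)/b_k$ as zero.

### 2.1 Convergence Properties

We make two assumptions, with constants $0<\mu\le L$, and set $\kappa=L/\mu$.

**A1.** Each $\ell_i$ is convex and twice continuously differentiable. For all $w$, $\nabla^2\ell_i(w)\preceq LI$ and $\nabla^2J(w)\succeq\mu I$.

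**A2.** $B_k\succeq\mu I$ for all $k$.

Assumption A2 is condition (2.6) of [4]. The upper bound in A1 is global because the iterates no longer remain in a level set.

To define $d$, write $\ell_i=f_0+f_i$ with convex, twice continuously differentiable functions $f_0,f_i$. Let $d\ge1$ be a number for which there are matrices $\Gamma_i$ satisfying

$$\nabla^2f_i(w)\preceq\Gamma_i\ \text{ for all }w,\qquad \operatorname{tr}\Gamma_i\le dL.\tag{2.2}$$

This is no further restriction, since $f_0=0$ and $d=n$ always qualify. For regularized linear models with one output we can take $d=1$. For the regularized version of the speech model in [4], which has 10,191 variables, we can take $d=129$, the number of classes.

Finally, let

$$v=\max_i\|\nabla\ell_i(w^*)\|,\qquad\Theta=\min\{\kappa,j/\sigma^2\},\qquad\rho=\frac{\eta(1-\eta)}{16\kappa\Theta}.$$

**Theorem 2.1** *Suppose that A1 and A2 hold. Let $\mathcal S_k$ be chosen by any rule, possibly depending on $\mathcal X_0,\dots,\mathcal X_k$. There is a constant $C$, depending only on $\eta$, for which the following hold.*

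*(a) If, for all $k$,*
$$b_k\ge b\ge C\kappa\big(\Theta+d\ln(e\kappa)\big)\ln(e\kappa),\tag{2.3}$$
*then*
$$\mathbb EF_k\le(1-\rho)^kF_0+\frac{C\Theta v^2\ln b}{\mu b}.\tag{2.4}$$
*If also $v=0$, then $\nabla J(w_k)\to0$ almost surely.*

*(b) If $b_k\to\infty$, then $\mathbb E\|\nabla J(w_k)\|^2\to0$.*

*(c) If $b_k/\ln k\to\infty$, then $\nabla J(w_k)\to0$ almost surely.*

The choice $b_k\equiv\infty$ gives the conclusion of [4, Theorem 2.1].

The proof rests on three lemmas about one iteration. We condition on the past, drop the index $k$, and write $F_+$ for $F_{k+1}$. Let

$$g=\nabla J(w),\qquad\xi=\hat g-g,\qquad s=\alpha p,\qquad\delta=-\hat g^Ts.$$

Define the remainders $Q_i(x)=\ell_i(w+x)-\ell_i(w)-\nabla\ell_i(w)^Tx$, which lie in $[0,L\|x\|^2/2]$. Denote their averages over $\mathcal D$ and $\mathcal X$ by $Q$ and $Q_{\mathcal X}$. Then

$$F_+=F-\delta-\xi^Ts+Q(s),\qquad Q_{\mathcal X}(s)\le(1-\eta)\delta,\tag{2.5}$$

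where the inequality restates (2.1).

Assumption A1 gives $2\mu F\le\|g\|^2\le2LF$ and $\|w-w^*\|^2\le2F/\mu$. It also gives the standard bound
$$\|\nabla\ell_i(w)-\nabla\ell_i(w^*)\|^2\le2L\big[\ell_i(w)-\ell_i(w^*)-\nabla\ell_i(w^*)^T(w-w^*)\big].$$
Consequently

$$\frac1m\sum_i\|\nabla\ell_i(w)\|^2\le4LF+2v^2,\qquad\max_i\|\nabla\ell_i(w)\|^2\le4\kappa LF+2v^2.\tag{2.6}$$

**Lemma 2.2** *Under A1 and A2, $\|p\|\le\|\hat g\|/\mu$, $\alpha\ge(1-\eta)/\kappa$, and*
$$\mu\|s\|^2\le\delta,\qquad\|\hat g\|\|s\|\le\sqrt\Theta\,\delta,\qquad\delta\ge\frac{(1-\eta)\|\hat g\|^2}{L\Theta},\qquad\|s\|\ge\frac{(1-\eta)\|\hat g\|}{L\Theta}.\tag{2.7}$$

**Proof.** Assume $\hat g\ne0$, and put $h=-\hat g^Tp$. The final CG residual is orthogonal to $p$, so $h=p^TBp\ge\mu\|p\|^2$. This gives $\|p\|\le\|\hat g\|/\mu$ and the first inequality in (2.7).

The residuals $r_0=-\hat g,r_1,\dots$ are mutually orthogonal. Also $p=\sum_l\tau_lq_l$, where $\tau_l>0$ and the CG directions satisfy [8]
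$$q_l=\|r_l\|^2\sum_{i\le l}\frac{r_i}{\|r_i\|^2}.$$
Thus $h=\sum_l\tau_l\|r_l\|^2\ge\tau_0\|\hat g\|^2\ge\|\hat g\|^2/L$, and hence $\|\hat g\|^2\|p\|^2\le\kappa h^2$.

At most $j$ residuals occur in each $q_l$, and each has norm greater than $\sigma\|\hat g\|$. Therefore $\|\hat g\|\|q_l\|\le\sqrt j\,\|r_l\|^2/\sigma$. Summing gives $\|\hat g\|\|p\|\le\sqrt j\,h/\sigma$, which completes the second inequality.

Condition (2.1) holds for every steplength up to $2(1-\eta)h/(L\|p\|^2)$. Hence
$$\alpha\ge\min\{1,(1-\eta)h/(L\|p\|^2)\}.$$
The bounds on $\alpha$ and $\delta=\alpha h$ follow. The last inequality follows from $\delta\le\|\hat g\|\|s\|$. $\square$

The next lemma limits overfitting. It is a bound of the type introduced by Srebro, Sridharan and Tewari [18]. We prove the form we need by applying the Gaussian PAC-Bayes argument of [11] to each level of the remainders.

**Lemma 2.3** *Assume A1. For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Fix $R>0$, $b\ge3$ and $\lambda\ge\ln b$, and suppose that $b\ge C_\varepsilon\kappa(\lambda+d\ln^2(e\kappa))$. With probability at least $1-e^{-\lambda}$,*
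$$Q(x)\le(1+\varepsilon)Q_{\mathcal X}(x)+\varepsilon\mu\|x\|^2\quad\text{whenever }R/b^2\le\|x\|\le R.\tag{2.8}$$

**Proof.** The remainder of $f_0$ is nonnegative and contributes equally to $Q$ and $Q_{\mathcal X}$. We may therefore take $Q_i$ to be the remainder of $f_i$. Cover the range of $x$ by $O(\ln b)$ shells $R'/2\le\|x\|\le R'$. Consider one shell, and rescale so that $R'=L=1$ and $\mu=1/\kappa$.

Put $t=\varepsilon/32$ and $\psi_i=\sqrt{Q_i}$, so that $\psi_i\le1$ on the shell. A nonnegative function $\phi$ on the real line with $\phi''\le c$ satisfies $(\phi')^2\le2c\phi$. Applied to $Q_i$ along a line, this gives
$$|\psi_i(x+z)-\psi_i(x)|^2\le\tfrac12z^T\Gamma_iz.$$

Fix a level $u>0$. Let $z\sim N(0,\tau^2I)$, where $\tau^2=t^2u^2/(2d\ln(2\kappa/t))$. Diagonalizing $\Gamma_i$ and using (2.2) and Jensen's inequality, we get $\mathbb E_z\exp(z^T\Gamma_iz/(4\tau^2d))\le\sqrt2$. Hence
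$$\mathbb P_z\big(|\psi_i(x+z)-\psi_i(x)|>tu\big)\le t/\kappa.\tag{2.9}$$

Let $T(x,u)$ and $T_{\mathcal X}(x,u)$ be the fractions of indices in $\mathcal D$ and in $\mathcal X$ with $\psi_i(x)>u$. For each fixed $x$, independence of the draws shows that
$$W(x)=\exp\big(b[(1-e^{-t})T(x,u)-tT_{\mathcal X}(x,u)]\big)$$
has mean at most one. By Markov's inequality, for any $\lambda'>0$ we have $\mathbb E_zW(z)\le e^{\lambda'}$ with probability at least $1-e^{-\lambda'}$.

On this event, a change of Gaussian measure and Jensen's inequality give, for all $x$ at once,
$$\mathbb E_z\ln W(x+z)\le\frac{\|x\|^2}{2\tau^2}+\lambda'.$$
Combine this with (2.9) and $1-e^{-t}\ge t/(1+t)$. For $\|x\|\le1$ we obtain
$$T(x,(1+t)u)\le(1+t)T_{\mathcal X}(x,(1-t)u)+\frac{3t}\kappa+\frac{C'}b\Big(\frac{d\ln(e\kappa)}{u^2}+\lambda'\Big).\tag{2.10}$$
In this proof $C'$ denotes constants depending only on $\varepsilon$.

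Use (2.10) at the levels $u_l=(1+t)^{-l}$, $l=1,2,\dots$, until $(1+t)u_l\le\sqrt{t/\kappa}$. Since $\kappa\le b$, there are at most $C'\ln^2b$ pairs of shells and levels. With $\lambda'=C'\lambda$, all the resulting inequalities hold with probability at least $1-e^{-\lambda}$.

Every $u\in[\sqrt{t/\kappa},1]$ lies in some interval $[(1+t)u_l,(1+t)^2u_l]$. By monotonicity,
$$T(x,u)\le(1+t)T_{\mathcal X}\Big(x,\frac{(1-t)u}{(1+t)^2}\Big)+\frac{3t}\kappa+\frac{C'}b\Big(\frac{d\ln(e\kappa)}{u^2}+\lambda\Big).$$
Now $Q(x)=\int_0^12uT(x,u)\,du$, and the part of this integral below $\sqrt{t/\kappa}$ is at most $t/\kappa$. Therefore
$$Q(x)\le\frac{(1+t)^5}{(1-t)^2}Q_{\mathcal X}(x)+\frac{4t}\kappa+\frac{C'(d\ln^2(e\kappa)+\lambda)}b.$$
The leading factor is at most $1+\varepsilon$. For large $C_\varepsilon$, the other terms sum to at most $\varepsilon/(4\kappa)\le\varepsilon\mu\|x\|^2$. $\square$

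**Lemma 2.4** *Assume A1 and A2. There is $C_1\ge1$, depending only on $\eta$, with the following property. Suppose that $b\ge3$, $\lambda\ge\ln b$ and $b\ge C_1\kappa(\Theta\lambda+d\ln^2(e\kappa))$. With probability at least $1-e^{-\lambda}$,*
$$F_+\le\max\{(1-2\rho)F,\,2\Phi\},\qquad\text{where }\Phi=\frac{C_1\Theta\lambda v^2}{\mu b}.\tag{2.11}$$

**Proof.** Let $G=F+\Phi$. If $G=0$ the iterate does not move, so assume $G>0$.

We use the vector Bernstein inequality, a consequence of [15, Theorem 3.4]. Consider $b$ independent centered vectors with second moments at most $V$ and norms at most $W$. Their average has norm at most $\sqrt{2Vy/b}+Wy/b$, except with probability $2e^{-y}$.

Take $y=3\lambda$. By (2.6) and $b\ge\kappa\lambda$, the inequality bounds $\|\xi\|^2$ by an absolute constant times $(LF+v^2)\lambda/b$. For large $C_1$ this gives
$$\|\xi\|^2\le\frac{\eta^2\mu G}{64\Theta}.\tag{2.12}$$
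Then $\|\hat g\|\le2\sqrt{LG}$, and so $\|s\|\le R:=2\sqrt{LG}/\mu$.

Apply Lemma 2.3 with this $R$, with $\varepsilon=\eta/4$, and with $3\lambda$ in place of $\lambda$. Both (2.8) and (2.12) hold except with probability $3e^{-3\lambda}\le e^{-\lambda}$. Suppose that they hold. If $\|s\|\ge R/b^2$, then (2.5), (2.7) and (2.8) give $Q(s)\le(1-\eta/2)\delta$, so that
$$F_+\le F-\tfrac\eta2\delta+\|\xi\|\|s\|.\tag{2.13}$$

First let $F\ge\Phi$. Then $\|g\|^2\ge\mu G$, so $\|\xi\|\le\eta\|g\|/(8\sqrt\Theta)$ and $\|\hat g\|\ge\|g\|/2$. By (2.7),
$$\|s\|\ge\frac{(1-\eta)R}{4\kappa^{3/2}\Theta}\ge\frac R{b^2},\qquad\|\xi\|\|s\|\le\frac\eta4\delta.$$
Thus (2.13) applies, and
$$F_+\le F-\frac\eta4\delta\le F-\frac{\eta(1-\eta)\|g\|^2}{16L\Theta}\le(1-2\rho)F.$$

Now let $F<\Phi$. If $\|s\|<R/b^2$, then $Q(s)\le2\kappa^2G/b^4\le G/8$. So, whatever the length of $s$, (2.13) holds with $G/8$ added on the right. Using $\delta\ge\mu\|s\|^2$, we get
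$$F_+\le F+\frac{\|\xi\|^2}{2\eta\mu}+\frac G8\le F+\frac G4\le2\Phi.\qquad\square$$

**Proof of Theorem 2.1.** If $b_k=\infty$, then (2.5) and (2.7) give $F_{k+1}\le(1-2\rho)F_k$. For any batch, Lemma 2.2 and (2.6) give
$$F_+\le L\big(\|w-w^*\|^2+\|s\|^2\big)\le6\kappa^3F+2\kappa v^2/\mu.\tag{2.14}$$

(a) Since $\Theta\le\kappa$ and $x/\ln x$ increases for $x\ge3$, condition (2.3) with large $C$ implies $b_k\ge12C_1\kappa\Theta\ln b_k$. Lemma 2.4 therefore applies with $\lambda=6\ln b_k$.

Let $\Phi=6C_1\Theta v^2(\ln b)/(\mu b)$, which bounds the corresponding quantity at every iteration. Put $U_k=\max\{F_k-2\Phi,0\}$. When (2.11) holds, $U_{k+1}\le(1-2\rho)U_k$. Otherwise we use (2.14). For large $C$ this yields
$$\mathbb EU_{k+1}\le(1-2\rho)\mathbb EU_k+b^{-6}\Big(6\kappa^3(\mathbb EU_k+2\Phi)+\frac{2\kappa v^2}\mu\Big)\le(1-\rho)\mathbb EU_k+3\rho\Phi.$$
Hence $\mathbb EF_k\le(1-\rho)^kF_0+5\Phi$, which is (2.4). If $v=0$, then $\sum_k\mathbb EF_k<\infty$, and so $F_k\to0$ almost surely.

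(b) By (2.14), each $F_k$ is a bounded random variable. Given any large $b$, apply (a) from an iteration after which $b_k\ge b$. Then let $b\to\infty$.

(c) For large $k$, Lemma 2.4 applies with $\lambda_k=\ln b_k+2\ln k$, and the corresponding $\Phi_k$ tend to zero. By the Borel–Cantelli lemma, almost surely $F_{k+1}\le\max\{(1-2\rho)F_k,2\Phi_k\}$ for all large $k$. This forces $F_k\to0$. $\square$

Some growth of the batch is necessary when $v>0$. Suppose that $b_k\le\log_mk$ for large $k$, and choose $i$ with $\nabla\ell_i(w^*)\ne0$. A batch containing only this index has probability at least $1/k$, so almost surely it occurs infinitely often. The last inequality in (2.7) then rules out $w_k\to w^*$.

## 3 Random Subsamples and Dimension-Free Batches

For general convex losses, $d$ in Theorem 2.1 may be as large as $n$. We now remove it for the usual choices of Hessian sample.

Call $\mathcal S_k$ *nonadaptive* if it is chosen before $\mathcal X_k$ is drawn, or if it consists of the entries of $\mathcal X_k$ in positions chosen beforehand. A uniformly random part of $\mathcal X_k$, of any prescribed size, is nonadaptive.

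**Theorem 3.1** *Suppose that A1 and A2 hold and that the samples $\mathcal S_k$ are nonadaptive. For each $\varepsilon>0$ there is $C$, depending only on $\eta$, $j$ and $\varepsilon$, such that $b_k\ge b\ge C(\kappa^3\Theta)^{2+\varepsilon}$ for all $k$ implies*
$$\mathbb EF_k\le(1-\rho)^kF_0+\frac{C\kappa^3\Theta v^2}{\mu b}.\tag{3.1}$$

Since $\Theta\le\kappa$, batches of size $C\kappa^9$ qualify.

We will show that the direction changes little, on average, when one draw is replaced. A worst-case perturbation bound is not available, because the stopping test makes the direction discontinuous in the data. We use instead the fact that CG iterates are rational functions of low degree, together with the following theorem of Kane [10].

*For each $D$ there is $C_D$ such that the following holds for $b\ge3$. Let $P$ be a real polynomial of degree at most $D$, and let $\omega$ be uniform on $\{-1,1\}^b$. The probability that reversing one uniformly chosen coordinate changes $\mathbf 1\{P(\omega)>0\}$ is at most $C_D(\ln b)^{C_D}/\sqrt b$.*

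Condition on the past, including the advance choice of $\mathcal S$ or of its positions. Let $p^{(a)}$ be the direction obtained when the $a$th draw is replaced by an independent draw.

**Lemma 3.2** *There is $C_j$, depending only on $j$, such that under the assumptions of Theorem 3.1, for every $r>0$,*
$$\frac1b\sum_{a=1}^b\mathbb E\Big[\|p-p^{(a)}\|\,\mathbf 1\{\|p\|,\|p^{(a)}\|\le r\}\Big]\le2\pi r\gamma,\qquad\gamma=\frac{C_j(\ln b)^{C_j}}{\sqrt b}.$$

**Proof.** Draw two independent batches, and let $\omega_a\in\{-1,1\}$ select which of them supplies the $a$th entry of $\mathcal X$. Given the two batches, nonadaptivity makes $\hat g$ and $B$ affine functions of $\omega$.

If CG performs step $l$, then $K_l=[\hat g,B\hat g,\dots,B^{l-1}\hat g]$ has full column rank. The iterate is
$$-K_l(K_l^TBK_l)^{-1}K_l^T\hat g=-N_l/\Delta_l,\qquad\Delta_l=\det(K_l^TBK_l)>0.$$
By Cramer's rule, $\Delta_l$ and the entries of $N_l$ are polynomials in $\omega$ of degree at most $l(2l+1)$.

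Fix $z\in\mathbb R^n$ and $z_0\in\mathbb R$. Whether $z^Tp+z_0r>0$ is determined by which of the following polynomials are positive:
$$\|\hat g\|^2,\qquad\|BN_l-\Delta_l\hat g\|^2-\sigma^2\Delta_l^2\|\hat g\|^2,\qquad z_0r\Delta_l-z^TN_l\qquad(1\le l\le j).$$
The first two kinds determine when CG stops, and the third tests its output. There are $2j+1$ polynomials, each of degree at most $8j^2$. Reversing $\omega_a$ amounts to replacing the $a$th draw. By Kane's theorem, for uniform $a$, the hyperplane with normal $(z,z_0)$ separates $(p,r)$ from $(p^{(a)},r)$ with probability at most $\gamma$.

Now let $(z,z_0)$ be standard Gaussian. Two fixed vectors are separated with probability equal to their angle divided by $\pi$. The parallelogram spanned by $(x,r)$ and $(x',r)$ has area at least $r\|x-x'\|$. If $\|x\|,\|x'\|\le r$, their angle is therefore at least $\|x-x'\|/(2r)$. Averaging over $(z,z_0)$ proves the lemma. $\square$

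**Proof of Theorem 3.1.** Consider an iteration with a finite batch $\mathcal X=(i_1,\dots,i_b)$. Put $R=\max_i\|\nabla\ell_i(w)\|/\mu$, so that $\|p\|\le R$. We may assume $R>0$, and we set $r=R/b$.

For a fixed $\beta\in\{1,\frac12,\frac14,\dots\}$ define
$$\phi_i(x)=\frac{Q_i(\beta x)}{L\beta^2(\|x\|^2+r^2)}\in[0,\tfrac12],\qquad\Delta(x,x')=\max_i|\phi_i(x)-\phi_i(x')|.$$
Differentiation gives $\|\nabla\phi_i(x)\|\le2/\max\{\|x\|,r\}$. With $M=\max\{\|x\|,\|x'\|,r\}$, it follows that
$$\Delta(x,x')\le4\|x-x'\|/M.$$
Indeed, this is trivial if $\|x-x'\|\ge M/2$, and otherwise we integrate along the segment.

Round $M$ up to one of the radii $2^lr$, $0\le l\le\lceil\log_2b\rceil$, and apply Lemma 3.2 at each radius. The numbers $\gamma_a=\mathbb E\Delta(p,p^{(a)})$ then satisfy
$$\frac1b\sum_a\gamma_a\le16\pi(2+\log_2b)\gamma.\tag{3.2}$$

We next use the second moment argument of Devroye and Wagner [6]. Let
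$$h_i(x)=\frac1m\sum_l\phi_l(x)-\phi_i(x),\qquad Y_\beta=\frac1b\sum_ah_{i_a}(p).$$
For $a\ne c$, let $p'$ be the direction obtained by replacing both $i_a$ and $i_c$. It is independent of these two draws, so $\mathbb E[h_{i_a}(p')h_{i_c}(p')]=0$. Since $|h_i|\le1/2$,
$$\mathbb E[h_{i_a}(p)h_{i_c}(p)]\le2\,\mathbb E\Delta(p,p')\le2(\gamma_a+\gamma_c).$$
Hence $\mathbb EY_\beta^2\le1/(4b)+(4/b)\sum_a\gamma_a$.

By Lemma 2.2, the accepted steplength is at least $(1-\eta)/\kappa\ge1/b$. Let $Y\le1/2$ be the maximum of $|Y_\beta|$ over the at most $1+\log_2b$ trial values $\beta\ge1/b$. By (3.2), $\mathbb EY^2\le C_j'(\ln b)^{C_j'}/\sqrt b$ for a constant $C_j'$ depending only on $j$. For large $C$, the assumed batch size thus ensures
$$\mathbb EY^2\le\frac{\eta^2(1-\eta)}{8\kappa^3\Theta}.\tag{3.3}$$

By construction, $Q(s)-Q_{\mathcal X}(s)\le L\|s\|^2Y+Lr^2/2$. Young's inequality and Lemma 2.2 give
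$$\|\xi\|\|s\|\le\frac\eta4\delta+\frac{\|\xi\|^2}{\eta\mu},\qquad L\|s\|^2Y\le\frac\eta4\delta+\frac{\kappa^2\|\hat g\|^2Y^2}{\eta\mu}.$$
Insert these bounds in (2.5), and use $\|\hat g\|^2Y^2\le2\|g\|^2Y^2+\|\xi\|^2/2$. We obtain
$$F_+\le F-\frac\eta2\delta+\frac{2\kappa^2}{\eta\mu}\big(\|g\|^2Y^2+\|\xi\|^2\big)+\frac{Lr^2}2.$$

By (2.7), $\mathbb E\delta\ge(1-\eta)\|g\|^2/(L\Theta)$. By (2.6), $\mathbb E\|\xi\|^2\le(4LF+2v^2)/b$ and $Lr^2\le\kappa^2(4LF+2v^2)/(\mu b^2)$. Together with (3.3), these give
$$\mathbb EF_+\le(1-8\rho)F+\frac{10\kappa^2(LF+v^2)}{\eta\mu b}\le(1-\rho)F+\frac{10\kappa^2v^2}{\eta\mu b},$$
where the last step uses $b\ge C\kappa^4\Theta$. Iterations with $b_k=\infty$ satisfy the same bound. Iterating proves (3.1). $\square$

## 4 Two Test Problems

We now show that both terms in (2.3) are needed. As in other counterexamples for Newton's method, such as [9], we prescribe derivatives at the iterates and then construct a function that has them.

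**Lemma 4.1** *Let $f$ be twice continuously differentiable with $I\preceq\nabla^2f\preceq KI$. Let $\mathcal Z$ have finitely many points in each bounded set, and let $I\preceq B_z\preceq KI$ for $z\in\mathcal Z$. There is a twice continuously differentiable $\tilde f$, with $\frac12I\preceq\nabla^2\tilde f\preceq2KI$, that has the value and gradient of $f$ and the Hessian $B_z$ at each $z\in\mathcal Z$.*

**Proof.** Choose disjoint balls about the points $z$, of radii $r_z\le1$, on which $\|\nabla^2f-\nabla^2f(z)\|\le1/4$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,-2]$ and to zero on $[-1,\infty)$. For $0<t\le1$ put $\chi_z(w)=\chi(t\ln(\|w-z\|/r_z))$, with $\chi_z(z)=1$. Its first and second derivatives are $O(t/\|w-z\|)$ and $O(t/\|w-z\|^2)$. Define
$$\tilde f(w)=f(w)+\tfrac12\sum_z\chi_z(w)\,(w-z)^T\big(B_z-\nabla^2f(z)\big)(w-z).$$
On the ball about $z$, the Hessian of $\tilde f$ differs from $(1-\chi_z)\nabla^2f(z)+\chi_zB_z$ by at most $1/4+O(tK)$. It suffices to take $t$ small. $\square$

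In both examples $K=\kappa/4$, and we apply the lemma to every term, with $0\in\mathcal Z$. Then A1 and A2 hold with $\mu=1/2$ and $L=\kappa/2$, for every choice of $\mathcal S_k$. Each term is minimized at $w^*=0$, so $v=0$.

### 4.1 A Problem in Two Variables

**Theorem 4.2** *Let $j\ge2$ and $\sigma\le1/36$. There are $c,\kappa_0>0$, depending only on $\eta$, with the following property. If $\kappa\ge\kappa_0$ and*
$$2\le b\le c\,\kappa\min\{\kappa,\sigma^{-2}\}\ln(2+\kappa\sigma^2),\tag{4.1}$$
*there are a starting point and a problem in $\mathbb R^2$, satisfying A1, A2 and $v=0$, on which the method with $b_k\equiv b$ has $\|\nabla J(w_k)\|\to\infty$ with probability at least $9/10$. This holds for every choice of the samples $\mathcal S_k$, and also with exact Hessians.*

**Proof.** Let $\theta=\max\{6\sigma,A/\sqrt K\}$, where $A\ge3$ depends on $\eta$ and is fixed below. Take $\kappa_0$ so large that $K\ge120$ and $\theta\le1/6$. Put
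$$\bar M=\frac{\ln(K\theta^2)}{72\theta^2}\ge1.$$
Since $K\theta^2\ge2+\kappa\sigma^2$, a small $c$ ensures $b\le K\bar M/60$. The integer $M=\lceil30b/K\rceil$ then satisfies $M\le\bar M$, $M\le b/2$ and $b/M\le K/30$.

Let $u_1,u_2$ be unit vectors at an angle of $\pi/4$. Start from the $b^2$ terms
$$\tfrac12\|w\|^2+\frac b{2M}\sum_{l:\ i_l\le M}(u_l^Tw)^2,\qquad(i_1,i_2)\in\{1,\dots,b\}^2.$$
A batch function is $\frac12w^THw$, where
$$H=I+\frac{N_1}Mu_1u_1^T+\frac{N_2}Mu_2u_2^T$$
and $N_1,N_2$ are independent binomial variables with $b$ trials and mean $M$. Note that $\|H\|\le K/10$ and $\mathbb E\|H\|\le3$.

*An auxiliary iteration.* For $w\ne0$, let $e_1=w/\|w\|$ and let $e_2$ be an orthogonal unit vector. Run the algorithm from $w_0\ne0$ with the sampled Hessian replaced by
$$B(w)=Ke_1e_1^T+e_2e_2^T.$$
In this basis $\hat g=\|w\|(H_{11},H_{21})$. Put $\nu=H_{21}/H_{11}$, so that $\nu^2\le H_{22}/H_{11}\le K/10$. The first CG iterate is $-\hat g(1+\nu^2)/(K+\nu^2)$, and its relative residual is
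$$\frac{(K-1)|\nu|}{K+\nu^2}\ge0.9|\nu|.\tag{4.2}$$
If CG stops there, then $|\nu|\le1$. Otherwise its second step gives $p=-\|w\|(H_{11}/K,H_{21})$. In both cases the $e_1$-component of every trial point lies between $(1-2\|H\|/K)\|w\|$ and $\|w\|$.

Let $\mathcal E$ be the event that $\|H\|\le5$ and $|H_{21}|\ge\theta$. On $\mathcal E$, the residual (4.2) exceeds $\sigma$, so the second step is taken. Also $\alpha\ge(1-\eta)/5$, because $p^THp\le5p^TB(w)p$. Using $x^2+y^2\ge x^2(1+y^2)$ for $|x|\le1$, we conclude that
$$\ln\frac{\|w_+\|}{\|w\|}\ge-\frac{4\|H\|}K+\frac{(1-\eta)^2\theta^2}{100}\mathbf 1_{\mathcal E}.\tag{4.3}$$

*The probability of $\mathcal E$.* We have $H_{21}=(c_1N_1+c_2N_2)/M$, where $c_l=(u_l^Te_1)(u_l^Te_2)$ and $c_1^2+c_2^2=1/4$. By symmetry assume $|c_1|\ge1/3$. Stirling's bounds, together with the bound of relative entropy by the chi-square divergence, give
$$\mathbb P(N_1=i)\ge\frac1{4\sqrt M}\,e^{-2(i-M)^2/M},\qquad0\le i\le2M.$$
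Sum this over $\lceil3\theta M\rceil\le|i-M|\le\lceil3\theta M\rceil+\lfloor\sqrt M/2\rfloor$, on either side of $M$. Each of the events
$$N_1\le(1-3\theta)M,\qquad(1+3\theta)M\le N_1\le2M$$
then has probability at least $\frac18e^{-9-36\theta^2M}\ge\frac18e^{-9}(K\theta^2)^{-1/2}$.

For any value of $N_2$, one of these two events forces $|H_{21}|\ge\theta$. Moreover $N_2\le2M$ with probability at least $1/2$. Thus $\mathbb P(\mathcal E)\ge\frac1{16}e^{-9}(K\theta^2)^{-1/2}$.

The right side of (4.3) therefore has mean at least $(c'\sqrt{K\theta^2}-12)/K$, where $c'=e^{-9}(1-\eta)^2/1600$. With $A=13/c'$, this mean is at least $1/K$. The increments of $\ln\|w_k\|$ are bounded, so the strong law for martingales gives $\liminf k^{-1}\ln\|w_k\|\ge1/K$ almost surely. Hence there is $c_0>0$ such that, with probability at least $9/10$,
$$\|w_k\|\ge c_0e^{k/(2K)}\quad\text{for all }k.\tag{4.4}$$

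*Realizing the iteration.* For each $k$, collect the finitely many possible values of $w_k$ with norm at least $c_0e^{k/(2K)}$. Add all trial points that can be generated from them, which have at least half that norm. Let $\mathcal Z$ be the union of these sets and the origin. It has finitely many points in each bounded set.

Apply Lemma 4.1 to every term, with $B_z=B(z)$ for $z\ne0$ and $B_0=I$. At the nonzero points of $\mathcal Z$, every sampled Hessian and the exact Hessian equal $B(z)$. On the event (4.4), Algorithm S-Newton therefore coincides with the auxiliary iteration, and $\|\nabla J(w_k)\|\ge\|w_k\|/2\to\infty$. $\square$

For fixed $j\ge2$ and $n=2$, the bounds (2.3) and (4.1) agree up to a constant when $\kappa^{-1/3}\le\sigma\le\min\{1/36,(\ln\kappa)^{-1/2}\}$. The critical batch size is then of order $\kappa\sigma^{-2}\ln\kappa$. For $\sigma\le\kappa^{-1/2}$ it is of order $\kappa^2$, within one logarithm. By contrast, the stochastic gradient method with Armijo constant $1/2$ converges on such problems for every batch size [19].

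### 4.2 A Problem on Which the Line Search Overfits

This example adapts Feldman's construction [7], which uses exponentially many nearly orthogonal directions.

**Theorem 4.3** *Let $j\ge2$, $\sigma\le2/5$ and $\eta\le1/10$. There is an absolute constant $c>0$ with the following property. For all sufficiently large $\kappa$ and $n$, there are a constant batch size $b\ge c\kappa n$, a problem in $\mathbb R^n$ satisfying A1, A2 and $v=0$, a starting point, and a rule choosing $\mathcal S_k\subset\mathcal D$ after $\mathcal X_k$, such that, with probability at least $1/2$,*
$$\|w_k-w^*\|=1\quad\text{for all }k\le e^{cn}.$$

**Proof.** Choose a set $\mathcal A$ of $\lfloor e^{n/64}\rfloor$ unit vectors whose pairwise inner products are at most $1/4$ in absolute value. By Hoeffding's inequality, normalized random sign vectors have this property with positive probability.

For $A\subset\mathcal A$, consider half the squared distance to the polyhedron $\{w:a^Tw\le1/2\text{ for all }a\in A\}$. This function is convex with a 1-Lipschitz gradient. It equals $\frac12(a^Tw-\frac12)^2$ within distance $1/8$ of each $a\in A$. It vanishes within distance $1/8$ of the origin and of each point of $\mathcal A\setminus A$.

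Let $f_A$ be its convolution with a smooth symmetric probability density supported in the ball of radius $1/16$. Then $f_A(a)\ge1/8$ and $\nabla f_A(a)=a/2$ for $a\in A$. The value and gradient vanish at the origin and on $\mathcal A\setminus A$.

Put $q=\lfloor\kappa/160\rfloor$, $M=\lfloor n/200\rfloor$ and $b=qM$. Take one term $\frac12\|w\|^2+12qf_A(w)$ for each map from $\mathcal A$ to $\{1,\dots,q\}$, where $A$ is the preimage of 1. The set $A$ of a random term thus contains each point independently with probability $1/q$.

Suppose that the iterate is $a\in\mathcal A$. Let $N$ count the terms of the new batch whose sets contain $a$. Chernoff's bound gives $N\ge M/2$, except with probability $e^{-M/8}$. Some $a'\in\mathcal A$ belongs to none of the sets in the batch, except with probability $\exp(-|\mathcal A|4^{-M})$. Suppose that both events occur. Then
$$\hat g=\beta a,\qquad\beta=1+6N/M\ge4,\qquad J_{\mathcal X}(a)-J_{\mathcal X}(a')\ge\frac{\beta-1}4\ge\frac{3\beta}{16}.$$
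Since $-\hat g^T(a'-a)\le5\beta/4$, the direction $a'-a$ passes (2.1) with $\alpha=1$.

It remains to make CG return this direction. Write $a'=ta+t'u$, where $u$ is a unit vector orthogonal to $a$, $|t|\le1/4$ and $t'=\sqrt{1-t^2}$. Define $B$ in the basis $(a,u)$ by
$$B^{-1}=\frac1\beta\begin{pmatrix}1-t&-t'\\-t'&2\end{pmatrix},$$
and let $B=\beta I$ on the orthogonal complement. The displayed $2\times2$ matrix has trace at most $13/4$ and determinant $(1-t)^2\ge9/16$. Hence
$$I\preceq(\beta/4)I\preceq B\preceq6\beta I\preceq KI.$$
The first relative CG residual is $t'/2>2/5$, and the second step gives $-B^{-1}\hat g=a'-a$.

Replicate every term once for each label $(a',N)$ with $a'\in\mathcal A$ and $M/2\le N\le b$. By Lemma 4.1, give each copy the corresponding Hessian $B$ at every $a\in\mathcal A\setminus\{a'\}$, and the identity at $a'$ and at the origin. Values and gradients on $\mathcal A$ are unchanged. Let $\mathcal S_k$ consist of one term with the required label.

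Started in $\mathcal A$, the iteration then leaves $\mathcal A$ with probability at most $e^{-c''n}$ per step, for an absolute constant $c''>0$. A union bound completes the proof. $\square$

When $n$ exceeds a large multiple of $\ln\kappa$, this behavior is incompatible with (2.4). Since $d=n$ is admissible here, the term $\kappa d$ in (2.3) cannot be reduced by more than logarithmic factors. The example also shows that nonadaptivity cannot simply be dropped from Theorem 3.1.

## 5 Conclusions

Under A1 and A2, the convergence theorem for Algorithm S-Newton extends to gradients and line searches computed on batches drawn with replacement, even if the Hessian sample depends on the batch. A sufficiently large fixed batch gives linear convergence when the terms share a minimizer. Otherwise, any growth faster than logarithmic gives almost sure convergence. For arbitrary Hessian samples, fixed $j\ge2$, $d\ge2$, $\sigma\le1/36$ and fixed $\eta\le1/10$, the batch size needed for (2.4) is $\kappa(\Theta+d)$, up to logarithmic factors.

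Several gaps remain. The lower bounds do not grow with $j$, and they do not account for all the logarithms in (2.3). The dimension-free bound of Theorem 3.1 is far above the lower bound of Theorem 4.2, and its constant grows rapidly with $j$. We have not shown that the rate $\rho$ or the noise levels are optimal, and we have not treated the limited memory method of [4].
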